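\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{On the Bimodality of Beta-Generated Distributions\\ with Classical Parents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beta-generated distributions extend the order statistics of a parent law to real indices.
We prove that they have at most two interior modes, for all values of the shape parameters,
when the parent belongs to an explicit class that contains the Pearson system and the generalized beta,
generalized gamma and lognormal families. For these parents we determine exactly when two modes occur,
provided that the generated density vanishes at both ends of its support.
The boundary of the bimodality region of the beta normal distribution is obtained in closed parametric form.
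The beta Student distribution can be bimodal if, and only if, its degrees of freedom exceed a threshold
between five and six. We also prove that the beta normal hazard rate is either increasing or
increasing--decreasing--increasing.
\end{abstract}

\begin{center}
\small\textbf{Keywords}\\\medskip
Beta-generated distribution, beta normal distribution, bimodality, Hankel determinant,
hazard function, Mills ratio, Pearson system.
\end{center}

\section{Introduction}

Let $G$ be a distribution function with density $g$, called the parent. The beta-generated
distribution~\cite{eugene,jones} with shape parameters $\alpha>0$ and $\beta>0$ has density
\begin{align}\label{pdf}
f(x)=\frac{1}{\mathrm{B}(\alpha,\beta)}\,G(x)^{\alpha-1}\,[1-G(x)]^{\beta-1}\,g(x).
\end{align}
Integer parameters give the order statistics of $G$. The standard normal parent, with distribution function
$\Phi$ and density $\phi$, gives the beta normal (BN) distribution. One attraction of~\eqref{pdf} is that a unimodal
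parent may generate a bimodal law. Anyone who chooses such a model therefore needs to know how many modes
it can have, and for which parameters.

Order statistics are unimodal when $1/g$ is convex~\cite{alam} and log-concave when $g$ is~\cite{huang}.
These results do not reach the small values of $\alpha$ and $\beta$ at which the BN distribution is bimodal.
Famoye, Lee and Eugene~\cite{famoye} approximated its bimodality region numerically.
R\^ego, Cintra and Cordeiro~\cite{rego} found the threshold $1-\pi/4$ of the symmetric case and described the region
through the local maxima of implicit curves, whose global shape they read from plots.
They also derived the tail behavior of the hazard rate. Other parents have been examined one at a time;
see, for instance, \cite{leao}. We know of no earlier proof that even the BN distribution has at most two modes.

We prove this bound for all parents in a class defined in Section~\ref{s:critical}. The class consists of
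certain monotone transforms of beta, gamma and normal variables, together with the Pearson type~IV laws,
and it includes most of the classical continuous families. Only modes in the interior of the support are counted.
The bound is not a general feature of~\eqref{pdf}: a log-concave parent can generate any number of modes, and the beta
generalized normal distribution of~\cite{cintra} can have three or more.

The critical points of $f$ are the intersections of a line, which depends only on $(\alpha,\beta)$, with a curve,
which depends only on the parent. Our main result is that this curve has at most two inflection points.
Although the curve involves the incomplete beta function and its inverse, in the hardest case its inflection points are controlled
by a Hankel determinant that has the sign of a cubic polynomial.

Section~\ref{s:critical} introduces the curve and states the main theorem, which is proved in Section~\ref{s:proof}.
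Section~\ref{s:regions} derives the modality regions, treats the normal and Student parents, and shows that the bounds are attained.
Section~\ref{s:hazard} classifies the shapes of the BN hazard rate.

\section{Critical Points}\label{s:critical}

A \emph{mode} is a strict local maximum in the interior of the support, and a \emph{turning point} is a point
where the derivative changes sign. We write $S(y)$ for the number of sign changes of a function $y$ on an interval,
zeros being ignored. Two elementary facts are used repeatedly. First, by the mean value theorem,
\begin{align}\label{rolle}
S(y)\le S(y')+1,\qquad\text{and}\qquad S(y)\le S(y')\quad\text{if $y\to0$ at one end of the interval.}
\end{align}
Second, an upper bound on $S$ is preserved under pointwise limits.

We take $u=G(x)\in(0,1)$ as the variable, and from now on primes denote derivatives with respect to $u$. Put
\begin{align*}
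R=-(\log g)',\qquad K=u(1-u)R .
\end{align*}
Differentiation of~\eqref{pdf} gives
\begin{align}\label{D}
u(1-u)(\log f)'=D(u):=(\alpha-1)(1-u)-(\beta-1)u-K(u).
\end{align}
Thus $f$ has $S(D)\le S(K'')+2$ turning points.

We call a parent \emph{classical} if it is the law of $\mu+\sigma H(W)$, where $\sigma\ne0$ and one of the following holds.
Dots denote derivatives with respect to $w$, and $a,b,\nu>0$ and $c,d\in\mathbb{R}$ are arbitrary.
\begin{enumerate}
\item[(i)] $W$ is beta with parameters $a,b$, and $\dot H=w^{c-1}(1-w)^{d-1}$.
\item[(ii)] $W$ is gamma with shape $a$ and unit scale, and $\dot H=w^{c-1}e^{dw}$.
\item[(iii)] $W$ is standard normal, and $\dot H=e^{cw+dw^2}$.
\item[(iv)] $W$ has density proportional to $(1+w^2)^{-(\nu+1)/2}e^{c\arctan w}$, and $H(w)=w$.
\end{enumerate}
Table~\ref{tab} lists some members. In every case $f$ is real analytic in the interior of its support.
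Changing the sign of $\sigma$ replaces $K(u)$ by $-K(1-u)$ and interchanges the roles of $\alpha$ and $\beta$,
so we may take $\mu=0$ and $\sigma=1$.

\begin{table}[ht]
\centering
\caption{Some classical parents}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
Type & Parameters & Families\\
\hline
(i) & $d=1$ & generalized beta of the first kind~\cite{mcdonald}, beta, Kumaraswamy, Pareto\\
(i) & $d=-c$ & generalized beta of the second kind~\cite{mcdonald}, $F$, Burr III and XII\\
(i) & $c=d=0$ & $\log F$, logistic, hyperbolic secant\\
(i) & $c=d=-1/2$ & skew $t$ of Jones and Faddy~\cite{faddy}\\
(ii) & $d=0$ & generalized gamma, inverse gamma, half-normal, Weibull, Fr\'echet, Gumbel\\
(iii) & $d=0$ & normal, lognormal\\
(iv) & & Pearson IV, Student\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{main}
For every classical parent, $S(K'')\le2$. Consequently, for all $\alpha,\beta>0$, the density~\eqref{pdf} has at most four
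turning points and at most two modes. If $a=1$ in (i) or (ii), or if $b=1$ in (i), it has at most one mode.
\end{theorem}

The last statement covers the Weibull, Fr\'echet, Gumbel, Burr III and XII, and Kumaraswamy parents.
It includes the inverse Rayleigh parent, for which part of the argument in~\cite{leao} is numerical.

For types (i)--(iii), let $p$ be the density of $W$, so that $\dot u=p$. Let $q=w(1-w)$, $q=w$ and $q=1$, respectively,
and put $J=qp$. The function $\lambda=q\ddot H/\dot H-q\dot p/p$ is affine in $w$. Since $g(H(w))=p/\dot H$, we obtain
\begin{align}\label{Klambda}
R=\frac{\lambda}{J},\qquad K=K_\lambda:=\frac{u(1-u)\lambda}{J}.
\end{align}
In terms of the weighted inverse Mills ratios $\rho_0=J/u$ and $\rho_1=J/(1-u)$, equation~\eqref{D} reads
\begin{align}\label{Drho}
\frac{J}{u(1-u)}\,D=(\alpha-1)\rho_0-(\beta-1)\rho_1-\lambda .
\end{align}
The transformation $H$ enters only through $\lambda$. The main work is the following result.

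\begin{proposition}\label{key}
Let $W$ be beta, gamma or normal.
\begin{enumerate}
\item[(a)] $S(K_\lambda'')\le2$ for every affine function $\lambda$.
\item[(b)] $S(\ddot\rho_0)=S(\ddot\rho_1)=0$, and $S(C_0\ddot\rho_0+C_1\ddot\rho_1)\le3$ for all real $C_0,C_1$.
\end{enumerate}
\end{proposition}

\section{Bimodality}\label{s:proof}

It suffices to prove Proposition~\ref{key} for beta laws with $a,b\notin\{1,2\}$. Indeed, the other beta laws are limits of these.
The gamma and normal laws are the limits of $nW_{a,n}$ and $\sqrt{8n}\,(W_{n,n}-1/2)$, where $W_{a,b}$ is a beta variable.
An affine change of variable, or a constant factor in $q$, does not affect the statement. With $q=w(1-w/n)$ and
$q=1-w^2/(2n)$, respectively, the functions $q$, $p$ and $u$ converge locally uniformly with all their derivatives.

So, until Section~\ref{s:end}, $W$ is beta with $a,b\notin\{1,2\}$. Then
\begin{align*}
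J=\frac{w^a(1-w)^b}{\mathrm{B}(a,b)},\qquad q\dot J=\tau J\quad\text{with }\tau=a-(a+b)w,\qquad
\frac{\mathrm{d}}{\mathrm{d}u}=\frac qJ\,\frac{\mathrm{d}}{\mathrm{d}w}.
\end{align*}
\emph{Reflection} means the substitution $w\mapsto1-w$, $u\mapsto1-u$. It interchanges $a$ with $b$ and $\rho_0$ with $\rho_1$.

\subsection{Inverse Mills Ratios}

The function $M=1/\rho_0=u/J$ is analytic at $w=0$ and satisfies $q\dot M+\tau M=1$. Hence
\begin{align}\label{series}
M=\sum_{n\ge0}m_nw^n\quad(0\le w<1),\qquad m_0=\frac1a,\qquad m_n=\frac{a+b+n-1}{a+n}\,m_{n-1}.
\end{align}
Put $\omega_i=|\ddot\rho_i|^{-1/3}$ for $i=0,1$.

\begin{lemma}\label{mills}
On $(0,1)$ we have $\dot\rho_0<0$ and $(b-1)\ddot\rho_0>0$. The function $\omega_0$ is convex in $w$ if $b>2$,
and it is concave and decreasing if $b<2$. The reflected statements hold for $\rho_1$ and $\omega_1$.
\end{lemma}

\begin{proof}
Since $m_n>0$, we have $\dot\rho_0<0$. Let $j\in\{1,2\}$, and let $P\ne0$ be a polynomial of degree at most $j$.
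By~\eqref{series}, for $n\ge j$ the coefficient of $w^n$ in $PM$ equals $m_{n-j}/[(a+n)\cdots(a+n-j+1)]$ times a polynomial
in $n$ of degree at most $j$. These coefficients therefore change sign at most $j$ times.
They do not all vanish, because $M$ has exact order $(1-w)^{-b}$ at $w=1$ and $b\notin\{1,2\}$.
By Descartes' rule of signs for power series~\cite[Part Five, Chapter~1]{polya}, the $j$th derivative of $PM$ has at most $j$ zeros
in $(0,1)$, counted with multiplicity. Thus, for a polynomial $\ell$ of degree less than $j$,
\begin{align}\label{contact}
PM-\ell\quad\text{has no zero of order $2j+1$ or more in $(0,1)$.}
\end{align}

If $\ddot\rho_0(w_0)=0$ and $P$ is the tangent to $\rho_0$ at $w_0$, then $PM-1=O((w-w_0)^3)$. This contradicts~\eqref{contact}.
If $\ddot\omega_0(w_0)=0$ and $\ell$ is the tangent to $\omega_0$ at $w_0$, then $\ddot\rho_0=\pm\ell^{-3}+O((w-w_0)^3)$.
Two integrations give $\rho_0=P/\ell+O((w-w_0)^5)$ with $\deg P\le2$, which again contradicts~\eqref{contact}.
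So neither $\ddot\rho_0$ nor $\ddot\omega_0$ vanishes, and their signs can be found at the endpoints.

Write $\rho_0=\sum r_nw^n$ near $0$. The equation $q\dot\rho_0=\tau\rho_0-\rho_0^2$, with $r_0=a$, yields
\begin{align*}
r_2=\frac{a(a+b)(b-1)}{(a+1)^2(a+2)},\qquad \frac{r_3}{r_2}=\frac{a^2+ab+a+2-b}{(a+1)(a+3)}.
\end{align*}
This gives the sign of $\ddot\rho_0$, and it shows that $\dot\omega_0(0)<0$ when $b<2$.
As $w\to1$, the function $\omega_0$ is asymptotic to a positive multiple of $(1-w)^{(2-b)/3}$.
If $b>2$, it tends to infinity and cannot be concave. If $b<2$, then $\omega_0\to0$ and $\omega_0/(1-w)\to\infty$, so it cannot be convex.
It is then concave, and decreasing because $\dot\omega_0(0)<0$.
\end{proof}

The next lemma transfers information between the two forms~\eqref{D} and~\eqref{Drho} of the critical point equation.

\begin{lemma}\label{dual}
There is a basis $\ell_0,\ell_1$ of the affine functions such that $K_{\ell_0}''$ has no zero.
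The ratio $\chi=K_{\ell_1}''/K_{\ell_0}''$ has the same number of turning points as $\ddot\rho_1/\ddot\rho_0=\pm(\omega_0/\omega_1)^3$.
\end{lemma}

\begin{proof}
Multiplication by $u(1-u)/J$ maps $\lambda,\rho_0,\rho_1$ to $K_\lambda,1-u,u$. Suppose that $\lambda\not\equiv0$ and that $K_\lambda''$ vanishes at some point.
Subtracting the tangent to $K_\lambda$, we find $C_0,C_1$ such that $\lambda-C_0\rho_0-C_1\rho_1$ vanishes there
with its first two derivatives. The constants are not both zero, and $C_0\ddot\rho_0+C_1\ddot\rho_1=0$ at that point.

If $(a-1)(b-1)>0$, Lemma~\ref{mills} gives $C_0C_1<0$, and so $\dot\lambda=C_0\dot\rho_0+C_1\dot\rho_1\ne0$. We may then take $\ell_0=1$.
If $a<1<b$, then $C_0C_1>0$ and
\begin{align*}
\lambda(0)=C_0(\rho_0-w\dot\rho_0)+C_1(\rho_1-w\dot\rho_1)\ne0 .
\end{align*}
Indeed, both parentheses are positive, since $\rho_0$ is positive and decreasing and $\rho_1$ is positive and strictly concave.
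We may then take $\ell_0=w$. The case $b<1<a$ follows by reflection.

Multiplication by a common positive function and a smooth change of variable alter a Wronskian only by a nonvanishing factor.
Up to nonzero constants, the Wronskian of $\ell_0,\ell_1,\rho_0,\rho_1$ in $w$ is $\ddot\rho_0^{\,2}\,\mathrm{d}(\ddot\rho_1/\ddot\rho_0)/\mathrm{d}w$,
and that of $K_{\ell_0},K_{\ell_1},1-u,u$ in $u$ is $(K_{\ell_0}'')^2\chi'$. This proves the second assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key} when $\min(a,b)<2$]
If $a,b<2$, then $\omega_0/\omega_1$ is decreasing. If $a<2<b$, it is a convex function divided by a positive concave one.
Its sublevel sets are then intervals, so it has at most one turning point. The case $b<2<a$ follows by reflection.
By Lemma~\ref{dual}, each of $\chi$ and $\ddot\rho_1/\ddot\rho_0$ crosses every level at most twice. Together with Lemma~\ref{mills}, this gives (a) and (b).
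\end{proof}

\subsection{Hankel Determinants}

When $a,b>2$, both $\omega_0$ and $\omega_1$ are convex and another argument is needed.
In this subsection, $R$ is any real analytic function on $(0,1)$ and $K=u(1-u)R$. Put
\begin{align*}
T=uR,\qquad V=(1-u)R,\qquad Y=1/R,\qquad R_n=R^{(n)}/n!,\qquad \Delta_n=\det[R_{i+j}]_{i,j=0}^{n-1}.
\end{align*}
Direct expansion verifies the following identities, those in~\eqref{idY} being valid where $R\ne0$:
\begin{gather}
\tfrac12RK''=T'V'+u(1-u)\Delta_2,\label{idK}\\
2\Delta_2=-R^3Y'',\qquad 144\,\Delta_3=R^5\,[\,3Y''Y^{(4)}-4(Y''')^2\,],\label{idY}\\
R_0\Delta_3=\Delta_2\,(R_0R_4-R_2^2)-(R_0R_3-R_1R_2)^2.\label{sylv}
\end{gather}

Unlike $K''$, the determinant $\Delta_3$ can be computed from $g$ and its derivatives without knowing $G$.
The next lemma shows that it controls $K''$. The idea is related to the Tait--Kneser theorem on the nesting of osculating
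curves~\cite{ghys}. The function $N$ in the proof is a positive multiple of the Schwarzian derivative of $T$.

We say that $R$ has \emph{regular ends} if, near $u=0$, $T$ is a convergent power series in some positive power of $u$ with nonzero constant term,
and the same is true of $V$ near $u=1$ with $1-u$ in place of $u$.

\begin{lemma}\label{chain}
Suppose that $R$ has regular ends, that $T'>0$ on $(0,1)$, and that $\Delta_2<0$ on $(0,u_1)$, where $0<u_1\le1$.
Then $S(K'')\le S(\Delta_3)+1$ on $(0,u_1)$. If $u_1=1$, then $S(K'')\le S(\Delta_3)$.
\end{lemma}

\begin{proof}
Let $T_n=T^{(n)}/n!=uR_n+R_{n-1}$ and $N=T_1T_3-T_2^2$. Then
\begin{align*}
N'=4(T_1T_4-T_2T_3),\qquad \Delta_2'=3(R_0R_3-R_1R_2).
\end{align*}
Let $v_0,v_1,v_2$ be the columns of the matrix that defines $\Delta_3$. The vector
$T_1(uv_2+v_1)-T_2(uv_1+v_0)$ has entries $0$, $N$, $N'/4$. Putting it in place of $v_2$, we obtain
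$uT'\Delta_3=\Delta_2N'/4-N\Delta_2'/3$. Therefore, on $(0,u_1)$,
\begin{align}\label{step1}
\left(\frac{N}{|\Delta_2|^{4/3}}\right)'=-\frac{4uT'}{|\Delta_2|^{7/3}}\,\Delta_3 .
\end{align}
Next, $K''=(1-u)T''-2T'$ and $K'''=(1-u)T'''-3T''$, whence
\begin{align}\label{step2}
\left(\frac{K''}{(T')^{3/2}}\right)'=\frac{6(1-u)}{(T')^{5/2}}\,N .
\end{align}

Near $0$ we have $T=T(0)+Cu^\varepsilon+\cdots$ with $T(0)\ne0$, $C\ne0$ and $\varepsilon>0$, and the series may be differentiated term by term.
Hence $N=O(u^{2\varepsilon-4})$. Since $Y=u/T$, identity~\eqref{idY} shows that $\Delta_2$ has exact order $u^{\varepsilon-4}$.
So $N|\Delta_2|^{-4/3}=O(u^{(2\varepsilon+4)/3})\to0$. By~\eqref{rolle} and~\eqref{step1}, $S(N)\le S(\Delta_3)$ on $(0,u_1)$.
By~\eqref{step2}, $S(K'')\le S(N)+1$ there.

Near $1$, the relations $T=uV/(1-u)$ and $K=uV$ show that $T'$ has exact order $(1-u)^{-2}$ and that $K''=O((1-u)^{-2})$.
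Thus $K''(T')^{-3/2}\to0$, and $S(K'')\le S(N)$ when $u_1=1$.
\end{proof}

\subsection{The Remaining Beta Laws}

\begin{proof}[Proof of Proposition~\ref{key} when $a,b>2$]
By scaling and passage to the limit, it is enough to prove (a) for
\begin{align*}
\lambda=\lambda_s=w-s(1-w)
\end{align*}
and all but finitely many real $s$. Put
\begin{align*}
s_1=\frac{a-1}{b+1}<s_2=\frac{a+1}{b-1}.
\end{align*}
Up to a factor in $\lambda$, reflection replaces $s,s_1,s_2$ by $1/s,1/s_2,1/s_1$.
Near $0$, $w$ is an analytic function of $u^{1/a}$ with positive derivative, and similarly near $1$.
Also $T(0)=-s/a$ and $V(1)=1/b$. So $R=\lambda/J$ has regular ends for $s\ne0$.
By~\eqref{series}, for $n\ge1$ the coefficient of $w^n$ in $T=\lambda M$ is $m_{n-1}[1-s(b-1)/(a+n)]$. Hence
\begin{align}\label{Tprime}
T'>0\ \text{ on }(0,1)\qquad\text{whenever } s<s_2 .
\end{align}

\smallskip\noindent\emph{Step 1: reduction to polynomials.}
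We have $R_n=P_n/J^{n+1}$, where
\begin{align*}
P_0=\lambda,\qquad P_{n+1}=\frac{q\dot P_n}{n+1}-\tau P_n,\qquad \deg P_n\le n+1 .
\end{align*}
Computing $P_0P_2-P_1^2$ gives
\begin{align}\label{delta2}
\Delta_2=-\frac{q\Lambda}{2J^4},\qquad \Lambda=2q\dot\lambda^2-(\tau+\dot q)\lambda\dot\lambda+\dot\tau\lambda^2 .
\end{align}
In particular, $\Lambda>0$ at any zero of $\lambda$ in $(0,1)$. The terms in $w^2$ cancel, and
\begin{align}\label{Lambda}
\Lambda=(b-1)\,s\,(s_2-s)\,(1-w)+(b+1)(s-s_1)\,w .
\end{align}

The sequences $P_n(0)$ and $P_n(1)$ are geometric, since $q$ vanishes at $0$ and $1$. So the $3\times3$ matrix $[P_{i+j}]$ has rank at most
one at these two points, and its determinant is divisible by $q^2$. The coefficients of $w^{n+1}$ in $P_n$ also form a geometric sequence, with ratio $a+b-1$.
The same argument, applied to the matrix $[t^{i+j+1}P_{i+j}(1/t)]$ at $t=0$, shows that $\det[P_{i+j}]$ has degree at most $9-2=7$. Consequently,
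\begin{align}\label{delta3}
\Delta_3=\frac{q^2\,\Theta}{J^9},\qquad\text{where $\Theta$ is a polynomial of degree at most three.}
\end{align}

\smallskip\noindent\emph{Step 2: if $s<s_1$, then $K''<0$ at every point where $\Lambda\le0$.}
Fix $w_0\in(0,1)$. By~\eqref{Lambda}, $\Lambda(w_0)$ is a concave quadratic in $s$ that is negative at $0$ and positive at $s_1$ and $s_2$.
Its roots therefore satisfy $0<s_-<s_1$ and $s_+>s_2$.

Take $s=s_-$. Then $\Lambda(0)>0=\Lambda(w_0)$, so $\Lambda<0$ on $(w_0,1)$. It follows that $\lambda$ has no zero in $[w_0,1]$ and is positive there.
By~\eqref{idY} and~\eqref{delta2}, $Y=J/\lambda$ is strictly concave in $u$ on this interval, and it vanishes at $u=1$.
Hence $Y+(1-u)Y'>0$ at $w_0$, which says that $V'<0$ at $w_0$. Since $\Delta_2=0$ and $R>0$ there, \eqref{idK} and~\eqref{Tprime} give $K''<0$ at $w_0$.

Reflection turns $-\lambda_{s_+}/s_+$ into the function just considered for the reflected law. Thus $K''>0$ at $w_0$ when $s=s_+$.
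But the value of $K''$ at $w_0$ is an affine function of $s$. It is therefore negative for all $s\le s_-$, which is the claim.

For $s<0$ we have $\Lambda<0$ throughout, and so $S(K'')=0$. By reflection, it remains to consider $0<s<s_2$.
We exclude $s=s_1$ and the at most two values of $s$ for which $\Lambda$ is constant. Then $\Lambda$ has a single real zero $w_1\notin\{0,1\}$, and $\Lambda(0)>0$.

\smallskip\noindent\emph{Step 3: three signs of the cubic.} We claim that
\begin{align}\label{signs}
\Theta(0)<0<\Theta(1),\qquad \lambda(w_1)\,\Theta(w_1)\le0 .
\end{align}
Identity~\eqref{sylv} is purely algebraic, so it holds for all real $w$ with $P_n$ in place of $R_n$. At $w_1$ it reads
$\lambda q^2\Theta=-(P_0P_3-P_1P_2)^2$, which gives the last inequality.

Near $0$, with $\varepsilon=1/a<1$, the function $Y''=q\Lambda/(\lambda^3J)$ equals $u^{\varepsilon-1}$ times a power series in $u^\varepsilon$ with constant term $C\ne0$. Hence
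\begin{align*}
3Y''Y^{(4)}-4(Y''')^2\sim C^2(1-\varepsilon)(2+\varepsilon)\,u^{2\varepsilon-4}.
\end{align*}
By~\eqref{idY} and~\eqref{delta3}, $144\lambda\Theta$ is the product of the left-hand side and $\lambda^6J^4/q^2$. This factor is asymptotic to a positive multiple of $u^{4-2\varepsilon}$.
So $\lambda(0)\Theta(0)>0$. The same computation at the other end gives $\lambda(1)\Theta(1)>0$. Since $\lambda(0)<0<\lambda(1)$, \eqref{signs} follows.

\smallskip\noindent\emph{Step 4: the count.}
Suppose that $s_1<s<s_2$. Then $\Lambda>0$ on $[0,1]$, so $\Delta_2<0$ on $(0,1)$ and $w_1\notin[0,1]$.
By~\eqref{signs}, $\Theta$ has one or three zeros in $(0,1)$, counted with multiplicity. If it had three, the quartic $\lambda\Theta$ would have all its zeros in $(0,1)$.
It would then be positive at $w_1$, contrary to~\eqref{signs}. Hence $S(\Delta_3)=1$, and Lemma~\ref{chain} gives $S(K'')\le1$.

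Suppose now that $0<s<s_1$. Then $w_1\in(0,1)$; let $u_1$ be the corresponding value of $u$. We have $\Delta_2<0$ on $(0,u_1)$, and $\lambda>0$ on $[w_1,1]$ as in Step~2.
By~\eqref{signs}, $\Theta$ has a zero in $[w_1,1)$, and therefore at most two in $(0,w_1)$. Lemma~\ref{chain} gives $S(K'')\le3$ on $(0,u_1)$.
By Step~2, $K''<0$ on $[u_1,1)$. Near $0$ we have $T=T(0)+Cu^{1/a}+\cdots$ with $C>0$, so $K''=(1-u)T''-2T'<0$ there as well.
Thus $S(K'')$ is even, and hence at most two. This proves (a).

\smallskip\noindent\emph{Step 5: part (b).}
By (a), the analytic function $\chi$ of Lemma~\ref{dual} crosses no level three times. It therefore has at most two turning points.
Indeed, suppose it had three consecutive ones, say two maxima and a minimum between them. A level slightly below the lower maximum would be crossed at least three times.
By Lemma~\ref{dual}, $\ddot\rho_1/\ddot\rho_0$ has at most two turning points, so it crosses every level at most three times.
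Together with Lemma~\ref{mills}, this is (b).
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{s:end}

For types (i)--(iii), the bound $S(K'')\le2$ follows from~\eqref{Klambda} and Proposition~\ref{key}(a).

For type (iv), translate $W$ so that its mode is $0$. Its density satisfies $\dot p/p=-w/q$, where $q$ is now a positive quadratic with leading coefficient $1/(\nu+1)$.
Then $R=w/(qp)$, and differentiation of $Y=qp/w$, together with~\eqref{idY}, yields
\begin{align*}
Y'=-\frac{\nu}{\nu+1}-\frac{q(0)}{w^2},\qquad Y''=\frac{2q(0)}{w^3p},\qquad
\Delta_2=-\frac{q(0)}{q^3p^4},\qquad \Delta_3=\frac{q(0)^2\,(2w-3\dot q)}{36\,q^7p^9}.
\end{align*}
As $w\to-\infty$, both $|w|^{\nu+1}p$ and $|w|^\nu u$ are analytic in $1/w$, with positive limits.
So $T$ is analytic in $u^{1/\nu}$, with $T(0)=-(\nu+1)/\nu$. The other end is similar, with $V(1)=(\nu+1)/\nu$. Hence $R$ has regular ends.

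Consider $T'=(Y-uY')/Y^2$. It is positive for $w<0$, where $Y$ is strictly concave and tends to $0$ as $u\to0$. It is positive for $w>0$, where $Y>0>Y'$.
At $w=0$ it equals $u/(qp^2)>0$. Since $2w-3\dot q$ is affine, Lemma~\ref{chain} gives $S(K'')\le1$.

In all cases, $S(D)\le4$ by~\eqref{rolle}, whereas three modes would require five turning points.
Finally, if $a=1$, then $\rho_1=bw$ in (i) and $\rho_1=w$ in (ii). The second derivative in $w$ of the right-hand side of~\eqref{Drho} is then $(\alpha-1)\ddot\rho_0$,
which does not change sign. So $S(D)\le2$, and there is at most one mode. The case $b=1$ follows by reflection. \qed

\section{Modality Regions}\label{s:regions}

The tangent to $K$ at $u$ is the line in~\eqref{D} whose parameters are
\begin{align*}
\hat\alpha(u)=1+K-uK',\qquad \hat\beta(u)=1-K-(1-u)K'.
\end{align*}
These functions satisfy
\begin{align}\label{envelope}
\hat\alpha+\hat\beta=2-K',\qquad \hat\alpha'=-uK'',\qquad \hat\beta'=-(1-u)K''.
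\end{align}
By Theorem~\ref{main}, a classical parent has at most one point $u_*$ at which $K''$ changes sign from negative to positive.
Suppose that $u_*$ exists. Let $I_-$ be the maximal open interval of concavity of $K$ ending at $u_*$, and let $I_+$ be the maximal open interval of convexity starting there.
By~\eqref{envelope}, both coordinates of $(\hat\alpha,\hat\beta)$ increase on $I_-$ and decrease on $I_+$. This gives two monotone arcs that meet in a cusp.

Let $\mathcal{H}$ be the region between the arcs. Precisely, $\mathcal H$ is the union of the open segments that join
$(\hat\alpha,\hat\beta)(u_-)$ to $(\hat\alpha,\hat\beta)(u_+)$, over all $u_\pm\in I_\pm$ with $K'(u_-)=K'(u_+)$. These segments have slope $-1$.
If $u_*$ does not exist, let $\mathcal{H}$ be empty.

\begin{theorem}\label{region}
Let the parent be classical. If $f$ has two modes, then $(\alpha,\beta)\in\mathcal{H}$; in particular, $u_*$ exists, $\alpha<\hat\alpha(u_*)$ and $\beta<\hat\beta(u_*)$.
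If $f$ tends to zero at both ends of its support, then it has two modes when $(\alpha,\beta)\in\mathcal H$ and one mode otherwise.
\end{theorem}

\begin{proof}
We have $D'=2-\alpha-\beta-K'$. At any zero of $D'$, therefore, $\alpha+\beta=\hat\alpha+\hat\beta$ and $D=\alpha-\hat\alpha$.

Suppose that $f$ has two modes. Then $D$ takes the signs $+,-,+,-$ in this order. Choose a point between the second and the third at which $D$ changes from negative to positive,
and let $(u_-,u_+)$ be the maximal interval around it on which $D$ increases. The first and last signs force $0<u_-<u_+<1$.
Thus $D'(u_\pm)=0$ and $D(u_-)<0<D(u_+)$. On this interval $K''=-D''$ starts negative and ends positive, so it changes sign an odd number of times.
By Theorem~\ref{main}, it does so exactly once. Hence $u_*$ exists and lies in $(u_-,u_+)$. Since $D'$ changes sign at $u_\pm$, the function $K''$ does not, and so $u_\pm\in I_\pm$.
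Finally, $\hat\alpha(u_+)<\alpha<\hat\alpha(u_-)$, which shows that $(\alpha,\beta)\in\mathcal H$.

Conversely, let $(\alpha,\beta)$ lie on the segment determined by $u_\pm$. Then $D'(u_\pm)=0$, $D'>0$ on $(u_-,u_+)$, and the values $D(u_\pm)$ have opposite signs.
So $f$ has a strict local minimum. If $f$ vanishes at both ends, it has a mode on each side of this minimum. Such a density always has at least one mode, and by Theorem~\ref{main} at most two.
\end{proof}

\subsection{Normal and Student Parents}

For these parents, $f$ vanishes at $\pm\infty$ for all $\alpha,\beta>0$, and $K(1-u)=-K(u)$.
A sign change of $K''$ at $u\ne1/2$ would force two others, at $1-u$ and $1/2$. So $K'$ has its global minimum or its global maximum at $1/2$. Moreover,
\begin{align*}
K'(1/2)=2\kappa,\qquad \hat\alpha(1/2)=\hat\beta(1/2)=1-\kappa,\qquad\text{where}\quad
\kappa=-\frac{1}{8g(0)^3}\,\frac{\mathrm{d}^2g}{\mathrm{d}x^2}(0).
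\end{align*}
The increment $K(1-)-K(0+)$ equals $2$ for the normal parent and $2(\nu+1)/\nu$ for the Student parent.
If $\kappa<1$, the extremum of $K'$ must therefore be a minimum. In that case $u_*=1/2$, $I_-=(0,1/2)$ and $I_+=(1/2,1)$.

For the normal parent, $\kappa=\pi/4$ and $R=z/\phi(z)$ with $u=\Phi(z)$. Since $\hat\alpha=1-u^2V'$, we find $\hat\alpha=A(z)$ and $\hat\beta=A(-z)$, where
\begin{align}\label{A}
A(z)=1-\frac{\Phi(z)^2}{\phi(z)^2}\,\big[(1+z^2)\,\Phi(-z)-z\,\phi(z)\big].
\end{align}
By~\eqref{envelope}, for $z>0$ both $A(z)$ and $A(-z)$ decrease strictly in $z$, and $A(z)<A(-z)<1-\pi/4$.
The bracket in~\eqref{A} is asymptotic to $2\phi(z)/z^3$ as $z\to\infty$, so $A(z)\to-\infty$. Hence the relation
\begin{align*}
\xi(A(z))=A(-z),\qquad z>0,
\end{align*}
defines a continuous increasing function $\xi$ on $(-\infty,1-\pi/4)$.

\begin{proposition}\label{bn}
The BN distribution has two modes if
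\begin{align*}
\min(\alpha,\beta)<1-\frac\pi4\qquad\text{and}\qquad\max(\alpha,\beta)<\xi\big(\min(\alpha,\beta)\big),
\end{align*}
and one mode otherwise. The second derivative of its density vanishes at a mode only for $\alpha=\beta=1-\pi/4$ and $z=0$.
\end{proposition}

\begin{proof}
The segments that make up $\mathcal H$ join $(t,\xi(t))$ to $(\xi(t),t)$, for $t<1-\pi/4$. Let $\alpha\le\beta$. Then $(\alpha,\beta)\in\mathcal H$ if, and only if,
$\alpha+\beta=t+\xi(t)$ for some such $t<\alpha$. In that case $\alpha\le\beta<\xi(t)<1-\pi/4$, and so $\beta<\xi(\alpha)$.
Conversely, if $\alpha<1-\pi/4$ and $\beta<\xi(\alpha)$, such a $t$ exists by continuity, because $t+\xi(t)\to-\infty$ as $t\to-\infty$. Theorem~\ref{region} gives the first assertion.

At a mode with vanishing second derivative, $D$ has a zero of odd order at least three. So $K''$ changes sign there, and the line in~\eqref{D} is tangent to $K$.
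This forces $u=1/2$ and $\alpha=\beta=1-\pi/4$.
\end{proof}

The last assertion was observed numerically in~\cite{rego}. The constant $0.158896$ computed there is $\xi(0)=A(-z_0)$, where $z_0\approx1.217$ is the positive zero of~\eqref{A}.

For the Student parent with $\nu$ degrees of freedom,
\begin{align*}
\kappa(\nu)=\frac{\pi(\nu+1)}{8}\left[\frac{\Gamma(\nu/2)}{\Gamma((\nu+1)/2)}\right]^2 .
\end{align*}
The digamma function $\psi$ is strictly concave, so $\psi((\nu+1)/2)-\psi(\nu/2)>1/\nu$. Hence $\kappa$ is strictly decreasing in $\nu$.
Since $\kappa(5)=27\pi^2/256>1$ and $\kappa(6)=224/225<1$, the equation $\kappa(\nu)=1$ has a unique root $\nu_0$, which lies in $(5,6)$.

\begin{proposition}
If $\nu\le\nu_0$, the beta Student distribution has one mode for all $\alpha,\beta>0$.
If $\nu>\nu_0$, two modes require $\max(\alpha,\beta)<1-\kappa(\nu)$, and this condition is sufficient when $\alpha=\beta$.
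\end{proposition}

\begin{proof}
The only possible value of $u_*$ is $1/2$. By Theorem~\ref{region}, two modes require $\max(\alpha,\beta)<1-\kappa(\nu)$, which is impossible for $\nu\le\nu_0$.
If $\alpha=\beta<1-\kappa(\nu)$, then $D(1/2)=0<D'(1/2)$. So the origin is a strict local minimum, with a mode on each side.
\end{proof}

With six degrees of freedom, for example, the symmetric distribution is bimodal exactly when $\alpha=\beta<1/225$.

\subsection{Sharpness}

Proposition~\ref{bn} shows that two modes occur. Four turning points occur as well. Take $W$ normal and $\lambda=w-t$, and allow real $\alpha,\beta$ in~\eqref{D}.
For $\alpha=\beta=t=0$, the function $D$ vanishes at $0$, $1/2$ and $1$, and is convex and then concave. Its signs are therefore $-,+$.
In general $D(0+)=\alpha$ and $D(1-)=-\beta$, and for $\alpha=0$ we have $D=t/|w|+O(w^{-2})$ as $w\to-\infty$.
Choosing first $\beta>0$, then $t>0$ and then $\alpha<0$, each close enough to zero, produces the signs $-,+,-,+,-$.
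Now $D/2$ is the function~\eqref{D} for the positive shape parameters $(\alpha+1)/2$ and $(\beta+1)/2$ and the parent of type (iii) with $\lambda=(w-t)/2$.

Some restriction on the parent is necessary. Given $n$, define a parent by
\begin{align*}
g(G^{-1}(u))=\sqrt{u(1-u)}\,(1-\epsilon\cos2\pi nu).
\end{align*}
The second derivative of the right-hand side is $-\frac14[u(1-u)]^{-3/2}(1+O(\epsilon))$, uniformly in $u$.
Its first derivative equals $\mathrm{d}\log g/\mathrm{d}x$, so $g$ is log-concave for small $\epsilon>0$.
For $\alpha=\beta=1/2$, the density $f$ is proportional to $1-\epsilon\cos2\pi nu$ and has $n$ modes.

The bound also fails for the beta generalized normal distribution~\cite{cintra}, whose parent density is proportional to $\exp(-|x|^\gamma/2)$.
Fix $\alpha=\beta<1-\pi/4$. For $\gamma=2$ there is an $x_0$ with $f(\pm x_0)>f(0)$, and this remains true for $\gamma$ slightly below $2$.
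For such $\gamma$ we also have $\log[f(x)/f(0)]=-|x|^\gamma/2+O(x^2)$. So the origin is a mode, and there is another on each side of it.

\section{Hazard Function}\label{s:hazard}

We return to the BN distribution, so that $w=z$, $\rho_0=\phi/\Phi$ and $\rho_1(z)=\rho_0(-z)$. Let $F$ be its distribution function and $h=f/(1-F)$ its hazard rate.
Following Glaser~\cite{glaser}, we study $h$ through
\begin{align*}
\eta=-\dot f/f=z+(1-\alpha)\rho_0-(1-\beta)\rho_1 .
\end{align*}

\begin{theorem}
For all $\alpha,\beta>0$, the set where $\dot\eta<0$ is empty or is a bounded interval $(z_1,z_2)$. It is empty if $\max(\alpha,\beta)\ge1$.
If it is nonempty and $h(z_1)<\eta(z_1)$, the BN hazard rate is increasing, then decreasing, then increasing. Otherwise it is increasing. Both shapes occur.
\end{theorem}

\begin{proof}
Let $v=-\dot\rho_0=\rho_0(\rho_0+z)$. It is classical that $0<v<1$~\cite{sampford}, with $v(-\infty)=1$ and $v(\infty)=0$. Thus
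\begin{align*}
\dot\eta=1-(1-\alpha)\,v(z)-(1-\beta)\,v(-z)
\end{align*}
tends to $\alpha$ at $-\infty$ and to $\beta$ at $\infty$, and it is positive everywhere if $\max(\alpha,\beta)\ge1$.

Let $\alpha,\beta<1$. We have $\ddot\rho_0=\rho_0[(2\rho_0+z)(\rho_0+z)-1]$. This is asymptotic to $z^2\phi(z)$ as $z\to\infty$.
The expansion $\rho_0(-t)=t+t^{-1}-2t^{-3}+10t^{-5}+O(t^{-7})$ shows that it is asymptotic to $2|z|^{-3}$ as $z\to-\infty$.
Therefore $\ddot\eta=(1-\alpha)\ddot\rho_0-(1-\beta)\ddot\rho_1$ is positive near $-\infty$ and negative near $\infty$.
By Proposition~\ref{key}(b), its signs are $+,-$ or $+,-,+,-$. So $\dot\eta$ has at most one local minimum. Since its limits are positive, the first assertion follows.

Put $E=f-\eta\,(1-F)=(1-F)(h-\eta)$. Then $\dot h$ has the sign of $E$, and
\begin{align*}
\dot E=-\dot\eta\,(1-F),\qquad E(-\infty)=\infty,\qquad E(\infty)=0 .
\end{align*}
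If $\dot\eta\ge0$, then $E>0$ everywhere. Otherwise $E$ decreases up to $z_1$, increases up to $z_2$, and then decreases to zero.
Its signs are $+,-,+$ if $E(z_1)<0$, and it is nonnegative if $E(z_1)\ge0$. This gives the classification.

The increasing shape occurs for $\alpha=\beta=1$. For the other shape, let $\alpha=\beta\to0$ with $z<0$ fixed. Then $f(z)\to0$ and $1-F(z)\ge1/2$, so $h(z)\to0$.
Meanwhile $\eta(z)\to z+\rho_0(z)-\rho_1(z)$. This limit vanishes at $0$ with slope $1-4/\pi<0$, so it is positive for negative $z$ near $0$.
Hence $E$ takes negative values for all sufficiently small $\alpha=\beta$.
\end{proof}

\end{document}
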